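\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the spectral symbol of B-spline collocation matrices for Riesz fractional
equations: a short proof via exponential splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Riesz fractional operator of order $\alpha\in(1,2)$ on an interval, with zero
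exterior values, collocated at the Greville abscissae with B-splines of degree $p\ge2$ on a
uniform mesh. Mazza, Donatelli, Manni, and Speleers determined the spectral symbol of the
resulting non-symmetric matrices. We give a short and self-contained proof of their theorem
for all such $p$ and $\alpha$. A discrete Fourier mode, read as a vector of B-spline
coefficients, reproduces an exponential spline away from the boundary, and is therefore an
approximate eigenvector. This observation yields both the formula for the symbol and the
eigenvalue distribution, with no estimates of individual matrix entries and no Toeplitz
theory. It also shows that the eigenvalues of the scaled matrices can be paired with equispaced
samples of the symbol so that the sum of the squared errors is bounded independently of the
mesh size. Finally, we recover the Toeplitz-like structure of the matrices and the known bounds
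for the symbol, one of which we extend to a larger range of frequencies.
\end{abstract}

\section{Introduction}

Fractional diffusion operators are non-local, and so their discretization leads to dense
matrices. On uniform meshes these matrices are close to Toeplitz ones, and their eigenvalues
are asymptotically described by a single function, the spectral symbol. The zeros of the
symbol locate the frequencies responsible for ill-conditioning, which is the information
needed when choosing a preconditioner or a multigrid method.

This paper concerns the model problem
\begin{equation}\label{eq:FDE}
\begin{cases}
\dfrac{\dd^\alpha u(x)}{\dd|x|^\alpha}=s(x), & x\in(0,1),\\[2mm]
u(x)=0, & x\in\RR\setminus(0,1),
\end{cases}
\end{equation}
where $\alpha\in(1,2)$ and $\dd^\alpha/\dd|x|^\alpha$ is the Riesz operator (see
Section~\ref{sub:frac}). We discretize it by isogeometric (IgA) collocation, using B-splines of
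degree $p\ge2$ on $n$ equal intervals and the Greville abscissae as collocation points. The
coefficient matrix $A_n^{p,\alpha}$ has size $d:=n+p-2$, and in general it is not symmetric.

The symbol of IgA collocation matrices for second order problems was found in \cite{DGMSS}.
The fractional problem \eqref{eq:FDE} was treated by Mazza, Donatelli, Manni, and Speleers
\cite{MDMS}, whose main result \cite[Theorem~6.5]{MDMS} states that
$\{n^{-\alpha}A_n^{p,\alpha}\}_n$ has the spectral symbol
\begin{equation}\label{eq:symbol}
f^{p,\alpha}(\theta):=\sum_{l\in\ZZ}|\theta+2l\pi|^{\alpha}
\left(\frac{\sin(\theta/2+l\pi)}{\theta/2+l\pi}\right)^{p+1}.
\end{equation}
Related work compares the Caputo and Riemann-Liouville collocation matrices \cite{Mazza} and
analyzes the Galerkin matrices \cite{Galerkin}. In the Galerkin case symmetry makes the
analysis easier, but this advantage is not available for collocation.

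The proof in \cite{MDMS} splits $n^{-\alpha}A_n^{p,\alpha}$ into a Toeplitz matrix and a
low-rank correction. The generating function of the Toeplitz part is computed, separately for
odd and even $p$, from an identity for inner products of fractional derivatives. The correction
is controlled by four lemmas. These bound the entries of the one-sided derivative matrices in
three regimes, sum the bounds over rows and over columns, and pass to the spectral and trace
norms. Szeg\H{o}'s theorem and a perturbation theorem of Barbarino and Serra-Capizzano
\cite{BarSer} then finish the argument.

Our proof replaces this chain by one estimate. Applying the matrix to the vector
$[\e^{\ii j\theta}]_j$ amounts to applying the Riesz operator to the spline with these
coefficients. This spline is bounded by $1$, and away from the boundary it is an exponential
spline, on whose nodal values the operator acts as multiplication by $f^{p,\alpha}(\theta)$.
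The discrepancy near the boundary is felt at a distance of $\delta$ mesh intervals only through
the tail of the kernel, which is $O(\delta^{-\alpha})$. Hence the whole discrete Fourier basis
consists of approximate eigenvectors. For every $p\ge2$ and $\alpha\in(1,2)$ we obtain:
\begin{enumerate}
\item[(a)] the theorem of \cite{MDMS}, together with the quantitative statement that the
eigenvalues $\lambda_k$ of $n^{-\alpha}A_n^{p,\alpha}$ can be numbered so that
$\sum_{k=1}^d|\lambda_k-f^{p,\alpha}(2k\pi/d)|^2$ is bounded independently of $n$;
\item[(b)] as a by-product, the splitting into a Toeplitz matrix and a correction of bounded
rank and norm;
\item[(c)] by an independent elementary argument, the bounds of \cite{MDMS} for the symbol at
low and high frequencies, with the inequality $f^{p,0}\le f^{p,\alpha}$ now proved on all of
$[1,\pi]$ for even $p$ as well.
\end{enumerate}
No result of \cite{MDMS} or \cite{BarSer} is used, nor is Szeg\H{o}'s theorem. The inner product
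identity of \cite{MDMS} is not needed, and we do not reprove it.

The individual ingredients are classical. The singular integral form of a fractional derivative
goes back to Marchaud (see \cite{SKM}), and exponential splines to Schoenberg
\cite{Schoenberg}. Fourier expansions of splines are the standard tool for collocation of
\emph{periodic} pseudodifferential equations, where periodized sums such as \eqref{eq:symbol}
arise; see Arnold and Wendland \cite{AW}. Comparison with a circulant matrix is a well-known
route to Szeg\H{o}-type theorems \cite{Gray}. The eigenvalue inequality that we use is due to
Kahan \cite{Kahan} and builds on Hoffman and Wielandt \cite{HW}; it is the same mechanism that
underlies \cite{BarSer}. Our contribution is the treatment of the boundary in
Lemma~\ref{lem:residual}, which allows these tools to be combined directly.

Section~\ref{sec:prelim} recalls the classical tools, and Section~\ref{sec:exp} applies the Riesz
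operator to exponential splines. The collocation matrices are introduced in
Section~\ref{sec:iga}. Section~\ref{sec:properties} contains the bounds for $f^{p,\alpha}$ and is
not needed for the main theorem, which is proved in Section~\ref{sec:symbol}.
Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

This section gathers what we need about fractional derivatives (Section~\ref{sub:frac}),
eigenvalues (Section~\ref{sub:tools}), and B-splines (Section~\ref{sub:splines}). Throughout
the paper, the integer $p\ge2$ and the order $\alpha\in(1,2)$ are fixed. The letter $C$ denotes
constants that depend only on $p$ and $\alpha$ and may change from line to line.

\subsection{Fractional derivatives}\label{sub:frac}

As in \cite{MDMS}, the Riesz operator is the sum of the left and right Riemann-Liouville
derivatives on $[0,1]$, divided by $2\cos(\pi\alpha/2)$. Explicitly,
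\begin{equation}\label{eq:riesz}
\frac{\dd^\alpha u(x)}{\dd|x|^\alpha}
=\frac{1}{2\cos(\pi\alpha/2)\,\Gamma(2-\alpha)}\,\frac{\dd^2}{\dd x^2}
\int_0^1|x-y|^{1-\alpha}u(y)\,\dd y .
\end{equation}
We work with its singular integral form. For a bounded continuous function $u:\RR\to\CC$, set
\[
\Delta_hu(t):=2u(t)-u(t+h)-u(t-h),\qquad
Lu(t):=\kappa\int_0^\infty\frac{\Delta_hu(t)}{h^{1+\alpha}}\,\dd h,
\]
where $\kappa:=-\alpha(\alpha-1)/(2\cos(\pi\alpha/2)\Gamma(2-\alpha))>0$. If
$|\Delta_hu(t)|\le Kh^2$ for $0<h<\delta$, then splitting the integral at $\delta$ shows that it
converges absolutely and that
\begin{equation}\label{eq:split}
|Lu(t)|\le C\left(K\delta^{2-\alpha}+\|u\|_\infty\,\delta^{-\alpha}\right).
\end{equation}
The next lemma is standard \cite{SKM}. We include a proof because our splines, once extended by
zero, may have corners at $0$ and $1$.

\begin{lemma}\label{lem:marchaud}
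Let $u$ be continuous on $\RR$ and zero outside $(0,1)$, with a Lipschitz derivative on $(0,1)$.
Then \eqref{eq:riesz} equals $Lu(x)$ for $x\in(0,1)$. Moreover,
\begin{equation}\label{eq:multiplier}
\kappa\int_0^\infty\frac{2(1-\cos\omega h)}{h^{1+\alpha}}\,\dd h=|\omega|^\alpha,
\qquad\omega\in\RR.
\end{equation}
\end{lemma}

\begin{proof}
The integral in \eqref{eq:riesz} is $G(x):=\int_0^\infty h^{1-\alpha}[u(x+h)+u(x-h)]\,\dd h$.
Differentiating in $x$ and integrating by parts in $h$, twice over, gives
\begin{align*}
G'(x)&=\int_0^\infty\frac{\partial_h[u(x+h)-u(x-h)]}{h^{\alpha-1}}\,\dd h
=(\alpha-1)\int_0^\infty\frac{u(x+h)-u(x-h)}{h^{\alpha}}\,\dd h,\\
G''(x)&=-(\alpha-1)\int_0^\infty\frac{\partial_h\Delta_hu(x)}{h^{\alpha}}\,\dd h
=-\alpha(\alpha-1)\int_0^\infty\frac{\Delta_hu(x)}{h^{1+\alpha}}\,\dd h.
\end{align*}
The differentiations are justified by dominated convergence, because $u$ is Lipschitz with
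compact support and $u'(x+h)-u'(x-h)=O(h)$ locally uniformly in $x\in(0,1)$. The boundary terms
vanish because $u$ is bounded, $u(x+h)-u(x-h)=O(h)$, and $\Delta_hu(x)=O(h^2)$.

By scaling, it suffices to prove \eqref{eq:multiplier} for $\omega=1$. Two integrations by parts
reduce this case to the classical integral
$\int_0^\infty h^{1-\alpha}\cos h\,\dd h=-\Gamma(2-\alpha)\cos(\pi\alpha/2)$.
\end{proof}

\subsection{Spectral tools}\label{sub:tools}

\begin{definition}
Let $X_n$ be matrices of sizes $d_n\to\infty$, with eigenvalues $\lambda_k(X_n)$ counted with
algebraic multiplicity, and let $f:[-\pi,\pi]\to\CC$ be measurable. We write
$\{X_n\}_n\sim_\lambda(f,[-\pi,\pi])$, and call $f$ the spectral symbol of $\{X_n\}_n$, if
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{k=1}^{d_n}F(\lambda_k(X_n))
=\frac1{2\pi}\int_{-\pi}^{\pi}F(f(\theta))\,\dd\theta
\]
for every continuous function $F:\CC\to\CC$ with compact support.
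\end{definition}

The only perturbation result that we need is Kahan's inequality \cite{Kahan} in the Frobenius
norm $\|\cdot\|_F$. We recall its proof, whose last step is that of \cite{HW}.

\begin{lemma}\label{lem:kahan}
Let $B,H\in\CC^{d\times d}$, with $H$ Hermitian and having eigenvalues $\mu_1,\dots,\mu_d$. The
eigenvalues of $B$ can be numbered so that
$\sum_{k=1}^d|\lambda_k-\mu_k|^2\le2\|B-H\|_F^2$.
\end{lemma}

\begin{proof}
After a unitary change of basis, $B$ is upper triangular with diagonal part
$\Lambda=\diag(\lambda_j)$. On and below the diagonal, $\Lambda-H$ agrees with $B-H$. Its entries
above the diagonal are the conjugates of those below. Writing $H=W\diag(\mu_k)W^*$ with
$W=[w_{jk}]$ unitary, we get
\[
2\|B-H\|_F^2\ge\|\Lambda-H\|_F^2=\|\Lambda W-W\diag(\mu_k)\|_F^2
=\sum_{j,k}|w_{jk}|^2|\lambda_j-\mu_k|^2.
\]
The matrix $[|w_{jk}|^2]$ is doubly stochastic, hence a convex combination of permutation
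matrices by Birkhoff's theorem. At least one of these permutations gives the claim.
\end{proof}

\subsection{B-splines and cardinal B-splines}\label{sub:splines}

For $n\ge1$, take the knots
\[
\xi_1=\dots=\xi_{p+1}=0,\quad \xi_{j+p+1}=\frac jn\ \ (0\le j\le n),\quad
\xi_{n+p+1}=\dots=\xi_{n+2p+1}=1,
\]
and let $N_1,\dots,N_{n+p}$ be the associated B-splines of degree $p$. We use only their basic
properties \cite{deBoor}:
\begin{itemize}
\item $N_j$ is a piecewise polynomial of degree at most $p$ and class $\mathcal C^{p-1}(0,1)$,
supported on $[\xi_j,\xi_{j+p+1}]$;
\item $N_j\ge0$ and $\sum_jN_j=1$ on $[0,1]$;
\item $N_j(0)=N_j(1)=0$ for $j\in J:=\{2,\dots,n+p-1\}$.
\end{itemize}
The functions $N_j$, $j\in J$, are extended by zero to $\RR$.

The centered cardinal B-spline $\phi$ is the convolution of $p+1$ copies of the indicator function
of $[-\frac12,\frac12]$. It is non-negative, of class $\mathcal C^{p-1}(\RR)$, and supported on
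$[-m,m]$, where $m:=(p+1)/2$. Its integer translates sum to $1$, and
\[
\widehat\phi(\omega):=\int_\RR\phi(t)\e^{-\ii\omega t}\,\dd t
=\left(\frac{\sin(\omega/2)}{\omega/2}\right)^{p+1}.
\]
For $p+1\le j\le n$ we have $N_j(x)=\phi(nx+m-j)$.

\section{Fractional derivatives of exponential splines}\label{sec:exp}

In this section we see where the function \eqref{eq:symbol} comes from. With
$\omega_l:=\theta+2l\pi$, it reads
$f^{p,\alpha}(\theta)=\sum_l|\omega_l|^\alpha\widehat\phi(\omega_l)$. Since $p+1-\alpha>1$, the
series converges absolutely and locally uniformly. Thus $f^{p,\alpha}$ is real, continuous, even,
and $2\pi$-periodic. For $\theta\in\RR$, the exponential spline is
\[
w_\theta(t):=\sum_{j\in\ZZ}\e^{\ii j\theta}\phi(t-j),\qquad\text{so that }|w_\theta|\le1.
\]

\begin{lemma}\label{lem:exp}
For $\theta\in\RR$ and $k\in\ZZ$ we have $Lw_\theta(k)=f^{p,\alpha}(\theta)\,\e^{\ii k\theta}$.
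\end{lemma}

\begin{proof}
The function $\e^{-\ii\theta t}w_\theta(t)=\sum_j\e^{-\ii\theta(t-j)}\phi(t-j)$ is continuous and
$1$-periodic, with the summable Fourier coefficients $\widehat\phi(\omega_l)$. Therefore
$w_\theta(t)=\sum_l\widehat\phi(\omega_l)\e^{\ii\omega_lt}$, and
\[
\Delta_hw_\theta(k)=\e^{\ii k\theta}\sum_{l\in\ZZ}\widehat\phi(\omega_l)\,2(1-\cos\omega_lh).
\]
Now integrate term by term using \eqref{eq:multiplier}. Fubini's theorem applies because
$1-\cos\omega_lh\ge0$ and $\sum_l|\omega_l|^\alpha|\widehat\phi(\omega_l)|<\infty$.
\end{proof}

\section{The IgA collocation matrices}\label{sec:iga}

Collocating \eqref{eq:FDE} in the span of $\{N_j:j\in J\}$ at the Greville abscissae
$\eta_k:=(\xi_{k+1}+\dots+\xi_{k+p})/p$, $k\in J$, produces the $d\times d$ matrix
\[
A_n^{p,\alpha}:=\left[\frac{\dd^\alpha N_j}{\dd|x|^\alpha}(\eta_k)\right]_{k,j\in J},
\qquad d=|J|=n+p-2.
\]
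We pass to the variable $t=nx+m$, in which the knot intervals have length one. Put
$M_j(t):=N_j((t-m)/n)$ and $t_k:=n\eta_k+m$. The operator $L$ commutes with translations and is
homogeneous of order $\alpha$ under dilations, so Lemma~\ref{lem:marchaud} gives
\begin{equation}\label{eq:B}
B_n:=n^{-\alpha}A_n^{p,\alpha}=\bigl[LM_j(t_k)\bigr]_{k,j\in J}.
\end{equation}
The following facts can be read off from the knots.
\begin{enumerate}
\item[(P1)] For $p+1\le j\le n$ we have $M_j=\phi(\cdot-j)$ and $t_j=j$.
\item[(P2)] For all other indices $j$, both $M_j$ ($j\in J$) and $\phi(\cdot-j)$ ($j\in\ZZ$) vanish
for $2p<t<n-p$. Indeed, their supports lie in $(-\infty,p+m]$ if $j\le p$ and in $[n-p,\infty)$
if $j\ge n+1$, and $m\le p$.
\item[(P3)] Every $t_k$ lies at distance at least $1/p$ from the ends of $[m,n+m]$, because
$\eta_2=1-\eta_{n+p-1}=1/(pn)$.
\end{enumerate}

\section{Properties of $f^{p,\alpha}$}\label{sec:properties}

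Here we recover the bounds in \cite[Theorem~5.3 and Propositions~5.6--5.7]{MDMS} from a single
convexity argument. The grouping of terms into an alternating series follows \cite{DGMSS,MDMS}.
By evenness it is enough to consider $\theta\in[0,\pi]$.

For $0\le\beta<p$, define $f^{p,\beta}$ by \eqref{eq:symbol} with $\beta$ in place of $\alpha$. Put
$g_\beta(x):=x^{\beta-p-1}$ and $\sigma:=(-1)^{p+1}$. Pairing the terms $l=\pm k$ gives, for
$0<\theta\le\pi$,
\begin{equation}\label{eq:S}
f^{p,\beta}(\theta)=(2\sin(\theta/2))^{p+1}S_\theta[g_\beta],
\end{equation}
where
\[
S_\theta[g]:=g(\theta)+\sum_{k=1}^\infty\sigma^{k-1}
\bigl[g(2k\pi-\theta)+\sigma g(2k\pi+\theta)\bigr].
\]

\begin{lemma}\label{lem:convex}
Let $g:(0,\infty)\to\RR$ be non-negative and convex on $[\pi,\infty)$, with $g(x)=O(x^{-q})$ as
$x\to\infty$ for some $q>1$. Then $S_\theta[g]\ge g(\theta)$ for $0<\theta\le\pi$.
\end{lemma}

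\begin{proof}
If $\sigma=1$, all terms of the series are non-negative. Let $\sigma=-1$. As $g$ is convex on
$[\pi,\infty)$ and tends to zero, the differences $g(2k\pi-\theta)-g(2k\pi+\theta)$ are
non-negative and non-increasing in $k$. Their alternating sum is then non-negative.
\end{proof}

\begin{theorem}\label{thm:bounds}
Let $p\ge2$ and $\alpha\in(1,2)$.
\begin{enumerate}
\item[(a)] For $\theta\in[0,\pi]$,
\[
0\le f^{p,\alpha}(\theta)-\theta^\alpha\left(\frac{\sin(\theta/2)}{\theta/2}\right)^{p+1}
\le C\,(\sin(\theta/2))^{p+1}.
\]
In particular, $f^{p,\alpha}$ has a zero of order $\alpha$ at $0$ and is positive elsewhere on
$[-\pi,\pi]$.
\item[(b)] We have
\[
\frac{f^{p,\alpha}(\pi)}{\max_\theta f^{p,\alpha}(\theta)}\le
\frac{f^{p,\alpha}(\pi)}{f^{p,\alpha}(\pi/2)}\le2^{(2\alpha+1-p)/2}.
\]
\item[(c)] On $[1,\pi]$ we have $f^{p,0}\le f^{p,\alpha}$. If $p$ is odd, then also
$f^{p,\alpha}\le f^{p,2}$ there.
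\end{enumerate}
\end{theorem}

\begin{proof}
(a) Clearly $f^{p,\alpha}(0)=0$. For $\theta>0$, use \eqref{eq:S}. The series in
$S_\theta[g_\alpha]$ is non-negative by Lemma~\ref{lem:convex}, and it is at most
$2\sum_{k\ge1}g_\alpha((2k-1)\pi)<\infty$.

(b) Write $g=g_\alpha$, so that $g(x)=2^{\alpha-p-1}g(x/2)$, and note that
$S_\pi[g]=2\sum_{k\ge0}\sigma^kg((2k+1)\pi)$. For odd $p$ we have
$S_{\pi/2}[g]=\sum_{k\ge0}g((2k+1)\pi/2)$, whence $S_\pi[g]=2^{\alpha-p}S_{\pi/2}[g]$. For even
$p$, the alternating series and Lemma~\ref{lem:convex} give
\[
S_\pi[g]\le2g(\pi)=2^{\alpha-p}g(\pi/2)\le2^{\alpha-p}S_{\pi/2}[g].
\]
In both cases the sine factors in \eqref{eq:S} contribute the ratio $2^{(p+1)/2}$.

(c) The function $g=g_\alpha-g_0$ is non-negative on $[1,\infty)$. It is convex on $[\pi,\infty)$
because
\[
\frac{(p+1)(p+2)}{(p+1-\alpha)(p+2-\alpha)}\le\frac{12}{(3-\alpha)(4-\alpha)}
\le6^{\alpha/2}<\pi^\alpha .
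\]
Here the middle inequality holds since its left side is log-convex in $\alpha\in[0,2]$, with
values $1$ and $6$ at the endpoints. Lemma~\ref{lem:convex} now gives
$S_\theta[g]\ge g(\theta)\ge0$ for $\theta\in[1,\pi]$. For odd $p$, the upper bound follows term by
term from $g_\alpha\le g_2$ on $[1,\infty)$.
\end{proof}

\begin{remark}
For even $p$, the lower bound in (c) is proved in \cite[Proposition~5.7]{MDMS} for
$(\pi^4/48)^{1/\alpha}\le\theta\le\pi$. Its validity down to $\theta=1$ is observed there in a
numerical example.
\end{remark}

\section{Spectral symbol of $\{n^{-\alpha}A_n^{p,\alpha}\}_n$}\label{sec:symbol}

We now prove the main theorem, starting with the estimate on which it rests. We abbreviate
$f:=f^{p,\alpha}$ and set $v_\theta:=[\e^{\ii j\theta}]_{j\in J}$, a vector of Euclidean norm
$\sqrt d$.

\begin{lemma}\label{lem:residual}
For all $n\ge1$ and $\theta\in\RR$ we have $\|B_nv_\theta-f(\theta)v_\theta\|_2\le C$.
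\end{lemma}

\begin{proof}
Let $u:=\sum_{j\in J}\e^{\ii j\theta}M_j$. Then $|u|\le1$ on $\RR$, and by \eqref{eq:B} the
components of the residual are
\[
r_k=Lu(t_k)-f(\theta)\e^{\ii k\theta},\qquad k\in J.
\]

On each knot interval, which has length one, $u$ is a polynomial of degree at most $p$ bounded
by $1$. Since all norms on such polynomials are equivalent, $|u''|\le C$ there. Also,
$u\in\mathcal C^1(m,n+m)$. By (P3) we can apply \eqref{eq:split} with $\delta=1/p$, and so
$|r_k|\le C$ for every $k\in J$.

Next, let $\delta_k:=\min(k-2p,\,n-p-k)$ and suppose that $\delta_k\ge1$. By (P1) and (P2), we have
$t_k=k$ and $u=w_\theta$ on $(k-\delta_k,k+\delta_k)$. Lemma~\ref{lem:exp} and \eqref{eq:split} with
$K=0$ yield
\[
|r_k|=|L(u-w_\theta)(k)|\le C\delta_k^{-\alpha}.
\]
At most $4p$ indices $k\in J$ have $\delta_k\le0$, and each positive integer occurs at most twice
among the $\delta_k$. Hence
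$\sum_k|r_k|^2\le C\bigl(4p+2\sum_{\delta=1}^\infty\delta^{-2\alpha}\bigr)$, which is finite and
independent of $n$ and $\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\alpha\in(1,2)$. For every $n\ge1$, the eigenvalues $\lambda_1,\dots,\lambda_d$ of
$n^{-\alpha}A_n^{p,\alpha}$ can be numbered so that
\begin{equation}\label{eq:l2}
\sum_{k=1}^d\left|\lambda_k-f^{p,\alpha}\!\left(\frac{2k\pi}{d}\right)\right|^2\le C,
\end{equation}
with $C$ depending only on $p$ and $\alpha$. Consequently,
\[
\{n^{-\alpha}A_n^{p,\alpha}\}_n\sim_\lambda(f^{p,\alpha},[-\pi,\pi]).
\]
\end{theorem}

\begin{proof}
Let $\theta_k:=2k\pi/d$. Since $J$ consists of $d$ consecutive integers, the matrix
$V:=d^{-1/2}[v_{\theta_1},\dots,v_{\theta_d}]$ is unitary. The matrix
$H_n:=V\diag(f(\theta_k))V^*$ is Hermitian, and Lemma~\ref{lem:residual} gives
\begin{equation}\label{eq:frob}
\|B_n-H_n\|_F^2=\|(B_n-H_n)V\|_F^2
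=\frac1d\sum_{k=1}^d\|B_nv_{\theta_k}-f(\theta_k)v_{\theta_k}\|_2^2\le C.
\end{equation}
Lemma~\ref{lem:kahan} turns this into \eqref{eq:l2}.

Let $F$ be continuous with compact support, and let $\varepsilon>0$. As $F$ is bounded and
uniformly continuous, there is $K_\varepsilon$ such that
$|F(z)-F(z')|\le\varepsilon+K_\varepsilon|z-z'|^2$ for all $z,z'\in\CC$. By \eqref{eq:l2},
\[
\left|\frac1d\sum_{k=1}^dF(\lambda_k)-\frac1d\sum_{k=1}^dF(f(\theta_k))\right|
\le\varepsilon+\frac{CK_\varepsilon}{d}.
\]
The second average is a Riemann sum of the continuous $2\pi$-periodic function $F\circ f$, so it
tends to $\frac1{2\pi}\int_{-\pi}^\pi F(f(\theta))\,\dd\theta$. Letting $n\to\infty$ and then
$\varepsilon\to0$ proves the theorem.
\end{proof}

The Toeplitz-like structure, which is the starting point in \cite{MDMS}, now follows as well.
Let $T_d(f):=[f_{k-j}]_{k,j\in J}$, where
$f_k:=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)\e^{-\ii k\theta}\,\dd\theta$. This matrix is real and
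symmetric because $f$ is real and even.

\begin{corollary}\label{cor:toeplitz}
We have $n^{-\alpha}A_n^{p,\alpha}=T_d(f^{p,\alpha})+R_n$, where $\rank R_n\le4(p-1)$ and the
Frobenius, spectral, and trace norms of $R_n$ are bounded by $C$.
\end{corollary}

\begin{proof}
Apply $L$ to the Fourier inversion formula for $\phi$, using Fubini's theorem as in
Lemma~\ref{lem:exp}. For $k\in\ZZ$ this gives
\[
L\phi(k)=\frac1{2\pi}\int_\RR|\omega|^\alpha\widehat\phi(\omega)\e^{\ii k\omega}\,\dd\omega
=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)\e^{\ii k\theta}\,\dd\theta=f_k.
\]
Thus $T_d(f)$ is the matrix \eqref{eq:B} with $M_j$ replaced by $\phi(\cdot-j)$ and $t_k$ by $k$.
By (P1), the non-zero entries of $R_n$ lie in at most $2(p-1)$ rows and $2(p-1)$ columns, which
bounds its rank. The proof of Lemma~\ref{lem:residual} also applies to $T_d(f)$, with
$u=\sum_{j\in J}\e^{\ii j\theta}\phi(\cdot-j)$, which is $\mathcal C^1$ on all of $\RR$. Therefore
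$\|T_d(f)-H_n\|_F\le C$ as in \eqref{eq:frob}, and so $\|R_n\|_F\le C$. The spectral and trace norms
are at most $\|R_n\|_F$ and $\sqrt{\rank R_n}\,\|R_n\|_F$, respectively.
\end{proof}

\begin{remark}\label{rem:adv}
The extension to advection and reaction terms in \cite[Remark~6.7]{MDMS} is obtained in the same
way. If $\gamma\,\dd/\dd x+\rho$, with fixed real $\gamma$ and $\rho$, is added to the operator in
\eqref{eq:FDE}, then each $r_k$ in Lemma~\ref{lem:residual} changes by
$n^{1-\alpha}\gamma u'(t_k)+n^{-\alpha}\rho u(t_k)=O(n^{1-\alpha})$, uniformly in $k$ and $\theta$.
The bounds in \eqref{eq:frob} and \eqref{eq:l2} become $O(1+n^{3-2\alpha})$. This is $o(d)$, so the
symbol is unchanged.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For uniform meshes, $p\ge2$, and $\alpha\in(1,2)$, the spectral symbol of the B-spline collocation
matrices for the Riesz operator follows from the fact that discrete Fourier modes are
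approximate eigenvectors with a uniformly bounded residual. The boundary B-splines never have
to be differentiated explicitly. It is enough that they are non-negative $\mathcal C^1$ piecewise
polynomials with sum at most one, supported near the ends of the interval.

By \eqref{eq:l2}, at most $C/\varepsilon^2$ eigenvalues differ by more than $\varepsilon$ from the
samples paired with them, whatever the mesh size. This does not give relative accuracy for the
smallest eigenvalues. Nor does it address the approximation orders observed numerically in
\cite{MDMS}, which require a stability analysis of the method.

\end{document}
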